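# The Optimal Number of Queries for Measuring the Non-IID Degree When Privacy Forbids Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** To choose the number of queries in federated learning (FL) with differential privacy (DP), Zhou et al. need two quantities in advance: the non-iid degree $\Gamma$ and the initial squared distance $Y_0$ to the optimum. They also find that under a tight budget it is best not to train at all. We ask whether $\Gamma$ and $Y_0$ can still be measured at such a budget, and how many queries this takes. For quadratic losses in high dimension we give the exact answer. Let the dimension be $p$ and the total budget be $p^\beta$ with $0<\beta<1$, which is too small for any private protocol to train. If $1/(1-\beta)$ is not an integer, the minimax error for $\Gamma$ with $T$ queries converges to

$$\frac{G^2}{\mu(1+q)^2}\;q^{\min\{\lfloor 1/(1-\beta)\rfloor,\;2T-1\}},\qquad q=\frac{\sqrt\lambda-\sqrt\mu}{\sqrt\lambda+\sqrt\mu}.$$

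Here $\mu$, $\lambda$ and $G$ are the strong convexity, smoothness and gradient bounds. The error is therefore a staircase in the budget, with jumps at $p^{1/2},p^{2/3},p^{3/4},\dots$ Both the Laplace and the Gaussian mechanism attain it. The lower bound covers every interactive protocol with pure or concentrated DP.

## I. Introduction

In FL, a parameter server (PS) trains a model by querying clients who keep their own records. If the PS is not trusted, the clients add noise to their replies. Zhou et al. [1] bound the resulting training error and minimize the bound over the numbers of queries and replies. For both the Laplace and the Gaussian mechanism, one of their solutions is $T^*=0$: the budget can be too small for training to help.

Their solutions depend on $\Gamma$ and $Y_0$, which are defined through the unknown global optimum. They suggest estimates computed from the clients' local optima. These estimates use no DP noise and come with no guarantee. For example, if all local minimum values are equal, the estimate of $\Gamma$ is zero however far apart the local minimizers are.

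One could train first and then evaluate $\Gamma$ and $Y_0$, but this spends the budget whose use they were meant to guide. We therefore ask: *how accurately can $\Gamma$ and $Y_0$ be measured when the budget does not allow training, and what is the optimal number of queries for doing so?*

Our contributions, for quadratic losses, are as follows.

- We give an algorithm, FedMoment, that estimates both quantities with either DP mechanism. For every fixed accuracy, it needs a polynomially smaller budget than training does.
- We prove two lower bounds for arbitrary protocols, one in terms of the budget and one in terms of the number of queries. Together they match the algorithm, including the constant.
- We deduce that at budget $p^\beta$ the optimal number of queries for $\Gamma$ is $T^*=\lfloor\frac{1}{2(1-\beta)}\rfloor+1$. Fewer queries are strictly worse, and more bring no asymptotic gain.

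Sec. II reviews related work and Sec. III fixes the model. Sec. IV presents the algorithm and Sec. V the lower bounds. Sec. VI optimizes the number of queries, and Sec. VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Federated Learning with DP

The quantity $\Gamma$ comes from Li et al. [2]. Optimal training rates without a trusted server are studied in [3]–[5]. These rates are informative only when the budget permits training. We know of no minimax result for $\Gamma$ or $Y_0$ with quadratic losses below that threshold. McGregor et al. [6] showed that pure DP limits the information in a transcript, and our lower bounds start from this idea.

### B. Estimating a Value without Finding the Solution

The closest statistical work is by Kong and Valiant [7]. Without privacy, they estimate the best achievable regression error from a sublinear number of iid samples, by estimating moments and approximating $1/x$ with a polynomial. We follow the same plan for fixed, heterogeneous datasets seen only through private replies. Lower bounds from best polynomial approximation are standard in functional estimation [8]. The link between moments and tridiagonal matrices is classical [9].

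### C. Communication Complexity

Our lower bounds concern the estimation of $w^\top U_L\cdots U_1v$, where the unit vectors and $n\times n$ orthogonal matrices are held alternately by two parties. For $L=1$ this is a form of Raz's vector-in-subspace problem [10]. Klartag and Regev [11] proved an $\Omega(n^{1/3})$ bound for that problem, and Wang [12] recently proved the tight $\Omega(n^{1/2})$. Arunachalam et al. [13] obtained $\Omega(n^{1/2})$ for the trace of a product of four unitaries.

We need the tight exponent $L/(L+1)$ for every $L$, for protocols that may send arbitrarily many bits. Exponents of this form are known in query complexity [14]. Our proof shares two devices with [12]: passing to Gaussian inputs, and expanding a Wick moment whose mean is zero. Its reduction to a first-order correlation parallels the coin theorem in [15]. The bound on the number of queries adapts pointer chasing [16].

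## III. Preliminaries

### A. Losses and Target Quantities

There are $N\ge2$ clients with $m$ records each. A record $\zeta$ has loss

$$F(\theta,\zeta)=F(0,\zeta)+g_\zeta^\top\theta+\tfrac12\theta^\top H_\zeta\theta,\qquad\theta\in\mathbb R^p.$$

Averages over the records of client $i$ are written $F_i,g_i,H_i$. Averages over all records are written $F,g,H$. The initial model is $\theta_0=0$.

**Assumption 1.** Constants $0<\mu<\lambda$, $G>0$ and $K\ge3$ are fixed. Every record satisfies $\mu I\preceq H_\zeta\preceq K\lambda I$ and $\|g_\zeta\|\le KG$. The global loss satisfies $H\preceq\lambda I$ and $\|g\|\le G$.

The factor $K$ lets single records be more extreme than their average. Remark II treats $K=1$.

Following [1], put $\Gamma=F^*-\frac1N\sum_iF_i^*$ and $Y_0=\|\theta_0-\theta^*\|^2$, where stars denote minimum values and minimizers. Then

$$\Gamma=\frac1N\sum_i\big(F_i(0)-F_i^*\big)-\tfrac12g^\top H^{-1}g,\qquad Y_0=g^\top H^{-2}g.\tag{1}$$

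We treat both targets together through $g^\top\psi(H)g$, with $\psi(x)=1/(2x)$ for $\Gamma$ and $\psi(x)=x^{-2}$ for $Y_0$. Define

$$\mathcal E_L=G^2\min_{\deg P\le L-1}\ \max_{x\in[\mu,\lambda]}|\psi(x)-P(x)|.$$

Chebyshev showed that the best degree-$j$ approximation of $1/(a-x)$ on $[-1,1]$, for $a>1$, has error $(a-\sqrt{a^2-1})^j/(a^2-1)$ [17]. Taking $a=(\lambda+\mu)/(\lambda-\mu)$ gives, for the target $\Gamma$,

$$\mathcal E_L=\frac{G^2q^L}{\mu(1+q)^2}.\tag{2}$$

### B. Differential Privacy

In each of $T$ iterations the PS issues a query, and any subset of the clients replies simultaneously. A reply is an arbitrary measurable function of the client's records, its independent private randomness and the public history. The transcript $\Pi$ contains all messages and public randomness.

Each client's whole interaction must be private against every querying strategy, under replacement of one record. We consider two kinds of budget.

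**Definition 1 (Total budget).**

- *Laplace case.* Each client is $\epsilon$-DP, with $\epsilon m\ge1$. Put $B=Nm\epsilon$.
- *Gaussian case.* Each client is $\rho$-zCDP [18], meaning that the Rényi divergence of each order $\alpha>1$ is at most $\alpha\rho$. Put $B=2Nm^2\rho$.

Let $\mathcal R_T$ be the minimax expected absolute error for the chosen target, over private protocols with at most $T$ queries and datasets satisfying Assumption 1. We write $T=\infty$ when any finite number of queries is allowed. In limits, $p\to\infty$, and $N,m,\epsilon,\rho$ may depend on $p$.

The lower bounds use privacy only through the following standard fact.

**Lemma 1.** *The transcript laws for any two datasets have Rényi divergence $D_2\le B$. Hence, for any random dataset $X$,*

$$I(X;\Pi)\le D_2(P_{X\Pi}\,\|\,P_X\otimes P_\Pi)\le B.$$

A familiar consequence is that training requires $B=\Omega(p)$.

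**Proposition 1.** *Every private estimator $\hat\theta$ has worst-case error $\mathbb E\|\hat\theta-\theta^*\|^2\ge(1-2B/p)G^2/\mu^2$.*

Both statements are proved in Appendix A. Returning $\theta_0$ has error at most $G^2/\mu^2$. So when $B=o(p)$, making no query is asymptotically minimax for training.

## IV. Measuring $\Gamma$ and $Y_0$ with DP

### A. DP Mechanisms

The algorithm uses one primitive, $\mathrm{Avg}(z,R)$. Given a public map $z$ from records to vectors of norm at most $R$, it estimates the average of $z$ over all records. Each call spends a fraction $1/(5T)$ of every client's budget, and the PS averages the replies.

*1) Gaussian mechanism.* Each client returns its average of $z$ plus Gaussian noise of variance $10TR^2/(\rho m^2)$ per coordinate.

*2) Laplace mechanism.* Adding noise to every coordinate is wasteful at small budgets, so we use random signs, in the manner of [19]. Each client draws $s=\lceil\epsilon m\rceil$ standard Gaussian vectors $h_l$ and computes

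$$a_l=\frac1m\sum_\zeta\|z(\zeta)\|\,\mathrm{sign}\langle h_l,z(\zeta)\rangle+\mathrm{Lap}\Big(\frac{10TsR}{\epsilon m}\Big).$$

It returns $\sqrt{\pi/2}\,s^{-1}\sum_la_lh_l$.

**Proposition 2.** *With either mechanism, $\mathrm{Avg}(z,R)$ respects its share of the budget and is unbiased. Its covariance is at most $\sigma^2R^2I$, where $\sigma^2=52(5T)^2/B$.*

### B. FedMoment Algorithm

Fix $L\le2T-1$, and let $P$ attain the minimum defining $\mathcal E_L$.

**Algorithm 1 (FedMoment).**

1. Draw a public $r\times p$ matrix $S$ with iid $\mathcal N(0,1/r)$ entries, where $r=\lceil\sigma^{-2}\rceil$. Set $z_0(\zeta)=g_\zeta/(KG)$ and $R_0=1$.
2. Run two copies of the following loop in parallel, with independent noise. For $t=0,\dots,T-1$, use one query to obtain
$$x_t=\mathrm{Avg}(z_t,R_t),\qquad u_t=\mathrm{Avg}\big(\mathrm{clip}(Sz_t),\,2R_t\big),$$
where $\mathrm{clip}$ projects onto the ball of radius $2R_t$. Then set $z_{t+1}(\zeta)=H_\zeta x_t/(K\lambda)$ and $R_{t+1}=\|x_t\|$.
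3. Mark the second copy with primes. For $0\le j<L$, estimate $g^\top H^jg$ by $(KG)^2(K\lambda)^j\langle u_{\lfloor j/2\rfloor},u'_{\lceil j/2\rceil}\rangle$. Combine these into an estimate of $g^\top P(H)g$.
4. For $\Gamma$, each client also includes $F_i(0)-F_i^*$ in its first reply, with Laplace or Gaussian noise calibrated to one share of its budget. Substitute the estimates into (1).

At most $4T+1\le5T$ shares are spent, so the algorithm is private by composition.

**Theorem 1.** *For $B\ge1$ and $L\le2T-1$, FedMoment has expected error at most*

$$\mathcal E_L+C\,B^{-1/2}(1+p/B)^{(L-1)/2},$$

*where $C$ depends only on $\mu,\lambda,G,K,T$.*

Proposition 2 and Theorem 1 are proved in Appendix B. When $B\ll p$, every $x_t$ is mostly noise. That noise is spread over $p$ directions, so the inner products remain accurate as long as $B\gg p^{1-1/L}$.

## V. Analysis of Arbitrary Protocols

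### A. Reduction to Chains

**Definition 2.** An *$L$-chain* in dimension $n$ is a list $(v,U_1,\dots,U_L,w)$ of two unit vectors and $L$ orthogonal matrices. Its entries are given alternately to two parties. Its *value* is $c=w^\top U_L\cdots U_1v$.

**Lemma 2.** *Let $n=\lfloor p/(L+1)\rfloor$. Suppose a private protocol has worst-case error at most $\tau\mathcal E_L$ for the target. Then there is a two-party protocol with output $\hat c\in[-1,1]$ and $\mathbb E|\hat c-c|\le\tau$ on every $L$-chain in dimension $n$. It uses the same number of queries, and its transcript laws on any two inputs satisfy $D_2\le B$.*

The proof is in Appendix C. The constant answer $\hat c=0$ achieves $\tau=1$. We now show that nothing better is possible if either the budget or the number of queries is too small.

### B. Limits Imposed by the Budget and by the Queries

The main estimate is the following. Chain protocols below are always assumed to satisfy $D_2\le B$.

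**Lemma 3.** *Let $x,W_1,\dots,W_L,y$ be independent standard Gaussian vectors and square matrices, given alternately to two parties. Every protocol with $D_2\le B$ satisfies*

$$\mathbb E\Big[\big(\mathbb E[\,y^\top W_L\cdots W_1x\mid\Pi\,]\big)^2\Big]\le C_L(1+B)^{L+1}.$$

Bounding the two parties separately gives only the power $L+2$. The saving of one power comes from cancellation between transcripts, and it is needed to match Theorem 1.

**Lemma 4.** *Fix $L\ge1$. If $B=o(n^{L/(L+1)})$, every protocol for $L$-chains has worst-case error at least $1-o(1)$, whatever its number of queries.*

**Lemma 5.** *Fix $T\ge1$. If $B=o(n)$, every protocol with $T$ queries for $(2T-1)$-chains has worst-case error at least $1-o(1)$.*

These lemmas are proved in Appendices D–F. With Lemma 2 they give the lower bounds.

**Theorem 2.** *For fixed $L$, if $B=o(p^{L/(L+1)})$ then $\liminf\mathcal R_\infty\ge\mathcal E_L$. For fixed $T$, if $B=o(p)$ then $\liminf\mathcal R_T\ge\mathcal E_{2T-1}$.*

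## VI. Optimizing the Number of Queries

**Theorem 3.** *Fix $L\ge1$ and $T\in\{1,2,\dots,\infty\}$. Suppose that*

$$B/p^{1-1/L}\to\infty\quad\text{and}\quad B/p^{1-1/(L+1)}\to0.$$

*Then, for both targets and both kinds of budget,*

$$\lim_{p\to\infty}\mathcal R_T=\mathcal E_{\min\{L,\,2T-1\}}.$$

*Proof.* Put $L'=\min\{L,2T-1\}$. Apply Theorem 1 with $L'$ and $\lfloor L'/2\rfloor+1\le T$ queries. Its second term tends to zero. The matching lower bound is the first part of Theorem 2 if $L'=L$, and the second part otherwise. ∎

If $B=p^\beta$ and $1/(1-\beta)$ is not an integer, then $L=\lfloor1/(1-\beta)\rfloor$, and (2) gives the formula in the abstract. Since (2) is strictly decreasing in $L$, the smallest number of queries that attains the best limiting error for $\Gamma$ is

$$T^*=\lfloor L/2\rfloor+1.$$

**Table I.** The first steps of the staircase for $\Gamma$ when $\lambda/\mu=9$.

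| Budget exponent $\beta$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
|---|---|---|---|---|---|
| Error, in units of $G^2/\mu$ | 2/9 | 1/9 | 1/18 | 1/36 | 1/72 |
| $T^*$ | 1 | 2 | 2 | 3 | 3 |

**Remark I.** For training, the bounds of [1] recommend finitely many Laplace queries but, when training helps, as many Gaussian queries as possible. For measurement, the two mechanisms have the same finite optimum once their budgets are expressed through $B$.

**Remark II.** The slack $K\ge3$ affects only the constant. Let $K=1$, so that every record is $\lambda$-smooth, and let $N$ be even. Then all limit points of $\mathcal R_T$ for $\Gamma$ lie between $1/8$ and $1$ times the value in Theorem 3 (Appendix C).

**Remark III.** The staircase is caused by the absence of a trusted server. One record changes $\Gamma$ by $O(1/(Nm))$, so a trusted curator could release it with an error independent of $p$.

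## VII. Conclusion and Future Work

For quadratic losses, the two parameters needed in [1] can be measured at budgets that are polynomially too small for training. We determined the limiting minimax error for every number of queries and at every budget exponent other than the jump points.

We have not determined the error at the jumps $B\asymp p^{1-1/L}$, or extended the lower bounds to arbitrary $(\epsilon,\delta)$-DP protocols. The algorithm relies on the losses being quadratic. Its constant $C$ is not optimized, and we report no experiments.

## References

[1] Y. Zhou, X. Liu, Y. Fu, D. Wu, C. Li, S. Yu, "Optimizing the numbers of queries and replies in federated learning with differential privacy," arXiv:2107.01895.

[2] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang, "On the convergence of FedAvg on non-IID data," ICLR, 2020.

[3] A. Lowy, M. Razaviyayn, "Private federated learning without a trusted server," arXiv:2106.09779.

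[4] C. Gao, A. Lowy, X. Zhou, S. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690.

[5] A. Auddy, X. Peng, S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[6] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[7] W. Kong, G. Valiant, "Estimating learnability in the sublinear data regime," NeurIPS, 2018.

[8] T. Cai, M. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," Ann. Statist., 2011.

[9] G. Golub, G. Meurant, *Matrices, Moments and Quadrature with Applications*, 2010.

[10] R. Raz, "Exponential separation of quantum and classical communication complexity," STOC, 1999.

[11] B. Klartag, O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640.

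[12] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052.

[13] S. Arunachalam, U. Girish, N. Lifshitz, "One clean qubit suffices for quantum communication advantage," arXiv:2310.02406.

[14] N. Bansal, M. Sinha, "$k$-Forrelation optimally separates quantum and classical query complexity," STOC, 2021.

[15] U. Girish, M. Sinha, A. Tal, K. Wu, "Fourier growth of communication protocols for XOR functions," arXiv:2307.13926.

[16] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," SIAM J. Comput., 1993.

[17] N. Achieser, *Theory of Approximation*, 1956.

[18] M. Bun, T. Steinke, "Concentrated differential privacy: simplifications, extensions, and lower bounds," TCC, 2016.

[19] J. Duchi, M. Jordan, M. Wainwright, "Minimax optimal procedures for locally private estimation," JASA, 2018.

[20] X. Lyu, "Composition theorems for interactive differential privacy," NeurIPS, 2022.

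[21] S. Janson, *Gaussian Hilbert Spaces*, 1997.

[22] E. Carlen, E. Lieb, M. Loss, "An inequality of Hadamard type for permanents," Methods Appl. Anal., 2006.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

In the Laplace case, replacing all $Nm$ records changes transcript probabilities by a factor of at most $e^B$.

In the Gaussian case, replacing one client's $m$ records gives $D_2\le2m^2\rho$ by group privacy [18]. Rényi bounds of a fixed order add over independent interactive mechanisms, even when queries to them are interleaved [20]. The total is $B$.

The bound for random $X$ follows from convexity of $e^{D_2}$ in its second argument and from $\mathrm{KL}\le D_2$.

For Proposition 1, give every record Hessian $\mu I$ and gradient $-Gv$, with $v$ uniform on the unit sphere. Then $\theta^*=Gv/\mu$. Since $\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(2p)}$, the variational formula for KL gives
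$$\mathbb E\|\mathbb E[v\mid\Pi]\|^2\le2I(v;\Pi)/p\le 2B/p.$$
The Bayes error for $v$ is one minus the left side. ∎

### B. Proofs of Proposition 2 and Theorem 1

*The primitive.* The Gaussian query has $\ell_2$-sensitivity $2R/m$, so it is $\rho/(5T)$-zCDP. The averaged noise has variance $20TR^2/B\le\sigma^2R^2$.

The vector $(a_l)$, before noise, has $\ell_1$-sensitivity $2sR/m$, so its release is $\epsilon/(5T)$-DP. The reply is unbiased because $\mathbb E[h\,\mathrm{sign}\langle h,z\rangle]=\sqrt{2/\pi}\,z/\|z\|$. As $s\le2\epsilon m$, we have $\mathbb E[a_l^2\mid h_l]\le33(5T)^2R^2$. The variance of the average in any unit direction is therefore at most $\frac\pi2\cdot33(5T)^2R^2/(Ns)\le\sigma^2R^2$.

*The local terms.* The number $F_i(0)-F_i^*$ is the maximum, over $\|\theta\|\le KG/\mu$, of an average of $m$ uniformly bounded terms. Its sensitivity is $O(1/m)$, so Step 4 contributes error $O(B^{-1/2})$.

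*The moments.* Put $A=H/(K\lambda)$, $\bar g=g/(KG)$ and $\chi=1+p\sigma^2$. Let $y_t$ be the exact average of $z_t$. Thus $y_0=\bar g$, $y_{t+1}=Ax_t$ and $\|y_t\|\le R_t$. The errors $x_t-y_t$ are martingale differences, so Proposition 2 gives

$$\mathbb ER_t^2\le\chi^t,\qquad\mathbb Ey_t=A^t\bar g,\qquad\mathrm{Cov}(y_t)\preceq t\sigma^2\chi^{t-1}I.$$

The two sequences $(x_t)$ and $(x'_t)$ are independent. Hence $\langle y_t,y'_l\rangle$ has mean $\bar g^\top A^{t+l}\bar g$ and variance at most $(t+l)\sigma^2\chi^{t+l}$.

Condition on both sequences, which are independent of $S$. Write $u_t=Sy_t+e_t+\xi_t$, where $e_t$ is the clipping error and $\xi_t$ is the error of the primitive. There are three contributions to $\langle u_t,u'_l\rangle-\langle y_t,y'_l\rangle$.

- The product $\langle Sy_t,Sy'_l\rangle$ has mean $\langle y_t,y'_l\rangle$ and variance at most $2(R_tR'_l)^2/r$.
- Since $(x-2)_+\le|x^2-1|/3$, Jensen's inequality over records gives $\mathbb E\|e_t\|^2\le R_t^2/r$. Also $\|Sy_t+e_t\|\le2R_t$. So clipping changes the product by at most $3R_tR'_l/\sqrt r$ in expectation.
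- The terms containing $\xi_t$ or $\xi'_l$ have mean zero and total variance at most $16(2\sigma^2+r\sigma^4)(R_tR'_l)^2$.

Each contribution is $O(\sigma R_tR'_l)$ in expected absolute value. Removing the conditioning,

$$\mathbb E\big|\langle u_t,u'_l\rangle-\bar g^\top A^{t+l}\bar g\big|\le C\sigma\chi^{(t+l)/2}.$$

Sum over the coefficients of $P$ and use $|g^\top(\psi-P)(H)g|\le\mathcal E_L$. ∎

### C. Proofs of Lemma 2 and Remark II

*A tridiagonal matrix.* By the equioscillation theorem [17], there are points $x_0<\dots<x_L$ in $[\mu,\lambda]$ with $(\psi-P)(x_j)=\pm(-1)^j\mathcal E_L/G^2$, for one common sign. Let $\omega_j\propto\prod_{i\ne j}|x_j-x_i|^{-1}$ sum to one. By divided differences, $\sum_j(-1)^j\omega_jQ(x_j)=0$ for every polynomial $Q$ of degree below $L$.

Put $X=\mathrm{diag}(x_j)$ and $e=(\sqrt{\omega_j})_j$. Orthonormalize $e,Xe,\dots,X^Le$. In this basis, $X$ becomes a tridiagonal matrix $J$ with spectrum in $[\mu,\lambda]$. The unit vector $((-1)^j\sqrt{\omega_j})_j$ is orthogonal to the first $L$ basis vectors, so it is the last one up to sign. Therefore

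$$G^2|\psi(J)_{0L}|=G^2\Big|\sum_j(-1)^j\omega_j(\psi-P)(x_j)\Big|=\mathcal E_L.$$

The positive semidefinite tridiagonal matrix $J-\mu I$ has a bidiagonal Cholesky factor. Grouping its columns gives $J=\mu I+\sum_{j=1}^LM_j$, where $M_j\succeq0$ is supported on coordinates $j-1$ and $j$.

*The dataset.* Given a chain, let $D=\mathrm{diag}(I,U_1,U_2U_1,\dots,U_L\cdots U_1)$ and set

$$H=D(J\otimes I_n)D^\top,\qquad g=\tfrac G{\sqrt2}(v,0,\dots,0,w).$$

Unused coordinates get Hessian $\mu I$ and gradient zero. The matrix $\widetilde M_j=D(M_j\otimes I_n)D^\top$ depends only on $U_j$.

Split the clients into two groups, one for each party, each containing a fraction $\alpha\ge1/3$ of them. All records in a group are identical. Their Hessian is $\mu I+\alpha^{-1}\sum\widetilde M_j$, summed over the matrices held by that party. Their gradient is $\alpha^{-1}$ times the part of $g$ held by that party. The global averages are $H$ and $g$, and Assumption 1 holds.

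The owner of $v$ does not own $U_1$, and the owner of $w$ does not own $U_L$. Thus $H_ig_i=\mu g_i$, and $F_i(0)-F_i^*=\|g_i\|^2/(2\mu)$ does not depend on the chain. Moreover,

$$g^\top\psi(H)g=\tfrac{G^2}2\big(\psi(J)_{00}+\psi(J)_{LL}\big)+G^2\psi(J)_{0L}\,c.$$

By (1), the target equals a known constant plus or minus $\mathcal E_Lc$. Each party simulates its group. They rescale the estimate and clip it to $[-1,1]$. Lemma 1 gives the divergence bound. ∎

*Remark II.* The proof of Theorem 1 holds for $K=1$. For the lower bound take $\alpha=1/2$, halve $g$, and use

$$M_j=\tfrac{\lambda-\mu}4(s_je_j-s_{j-1}e_{j-1})(s_je_j-s_{j-1}e_{j-1})^\top.$$

Here $e_j$ are the coordinate vectors, $s_0=s_L=\sqrt{1-q}$, and all other $s_j$ equal $1$. One party's matrices have disjoint supports, so every record is $\lambda$-smooth. Direct multiplication verifies that
$$(J^{-1})_{ij}=\frac{(1-q)\,q^{|i-j|}}{\mu(1+q)\,s_is_j}.$$
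The coefficient of $c$ in $\Gamma$ now has magnitude $G^2q^L/(8\mu(1+q))\ge\mathcal E_L/8$. ∎

### D. Proof of Lemma 3

Here $\lesssim$ hides constants depending only on $L$. Suppose party $i$ holds $r_i$ Gaussian blocks, so that $r_1+r_2=L+2$. Let $a_i$ be the tensor product of its blocks, each viewed as a vector. Every summation index of $y^\top W_L\cdots W_1x$ occurs in exactly one block of each party. After ordering the indices, this polynomial is $\langle a_1,a_2\rangle$.

Given $\Pi$, the parties' inputs remain independent. Let $f_1,f_2$ be their densities with respect to the Gaussian priors, and let $\mathbb E_i$ denote expectation under $f_i$. With $b_i=\mathbb E_ia_i$, we must bound $\mathbb E\langle b_1,b_2\rangle^2$.

All $L^\nu$ norms below refer to the priors. Put $\Lambda=\log(\|f_1\|_{L^2}^2\|f_2\|_{L^2}^2)$ and $\nu=2+\lceil\Lambda\rceil$. As in Lemma 1, $\mathbb Ee^\Lambda\le e^B$. Hence $\Pr(\Lambda>B+t)\le e^{-t}$, and

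$$\mathbb E\nu^{L+1}\lesssim(1+B)^{L+1}.\tag{3}$$

Fix a transcript. Hölder's inequality and interpolation between $L^1$ and $L^2$ give, for any function $\phi$,

$$\mathbb E_i|\phi|\le\|f_i\|_{L^2}^{2/\nu}\|\phi\|_{L^\nu}\le e\|\phi\|_{L^\nu}.\tag{4}$$

Gaussian hypercontractivity [21] gives, for every vector $u$ and $t\ge2$,

$$\|\langle u,a_i\rangle\|_{L^t}\le t^{r_i/2}\|u\|.\tag{5}$$

In particular, $\|b_i\|^2\lesssim\nu^{r_i}$.

If party $i$ holds the blocks $\xi_1,\dots,\xi_{r_i}$, define

$$\Omega_i=\bigotimes_j(\xi_j\xi_j^\top-I),\qquad\Delta_i=\mathbb E_i\Omega_i-b_ib_i^\top.$$

Under the priors, $\Omega_1$ and $\Omega_2$ are independent and centered. Averaging over transcripts therefore gives

$$\mathbb E\big\langle b_1b_1^\top+\Delta_1,\ b_2b_2^\top+\Delta_2\big\rangle=0.\tag{6}$$

One term of (6) is $\langle b_1,b_2\rangle^2$. We bound the others from below.

*Step 1: the smallest eigenvalue of $\Delta_i$.* Expand the product defining $\Omega_i$. The leading term satisfies $\mathbb E_ia_ia_i^\top\succeq b_ib_i^\top$. Every other term is, up to sign, an identity tensored with the second-moment matrix of at most $r_i-1$ blocks. By (4) and (5), its operator norm is $\lesssim\nu^{r_i-1}$. Thus

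$$\Delta_i\succeq-C\nu^{r_i-1}I.\tag{7}$$

*Step 2: testing $\Delta_i$ against a matrix $Q$.* Let $\tilde\xi_j$ be independent copies of the blocks. Form the tensors $a'$ and $a''$ from $(\xi_j+\tilde\xi_j)/\sqrt2$ and $(\xi_j-\tilde\xi_j)/\sqrt2$. Under the prior they are independent copies of $a_i$, and $\Omega_i=2^{r_i}\mathbb E[a'a''^\top\mid\xi]$. Jensen's inequality and (5) give

$$\|\langle\Omega_i,Q\rangle\|_{L^\nu}\lesssim\nu^{r_i/2}\big\|\,\|Qa_i\|\,\big\|_{L^\nu}.$$

Split the singular values $s_1\ge s_2\ge\cdots$ of $Q$ into consecutive groups of size $\nu$. Let $P_l$, for $l\ge0$, project onto the corresponding right singular vectors. The unit sphere of its range has a $\frac12$-net of size at most $5^\nu$. So (5) gives $\big\|\,\|P_la_i\|\,\big\|_{L^\nu}\le10\nu^{r_i/2}$. By the triangle inequality in $L^{\nu/2}$,

$$\big\|\,\|Qa_i\|\,\big\|_{L^\nu}^2\le100\nu^{r_i}\sum_ls_{l\nu+1}^2\le100\nu^{r_i}\big(\|Q\|_{\rm op}^2+\|Q\|_F^2/\nu\big).$$

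Combining this with (4) and $\|b_i\|^2\lesssim\nu^{r_i}$ yields

$$|\langle\Delta_i,Q\rangle|\le C\nu^{r_i-1}\big(\sqrt\nu\,\|Q\|_F+\nu\|Q\|_{\rm op}\big).\tag{8}$$

*Step 3: the product of the remainders.* Take the same $C$ in (7) and (8). Write $Z_i=\Delta_i/(C\nu^{r_i-1})=Z_i^+-Z_i^-$ in positive and negative parts. By (7), $\|Z_i^-\|_{\rm op}\le1$. Taking $Q=Z_i^-$ in (8) gives $\|Z_i^-\|_F^2\le\sqrt\nu\|Z_i^-\|_F+\nu$, so $\|Z_i^-\|_F\le2\sqrt\nu$. Applying (8) again,

$$\langle Z_1,Z_2\rangle=\langle Z_1^+,Z_2^+\rangle-\langle Z_1,Z_2^-\rangle-\langle Z_1^-,Z_2\rangle-\langle Z_1^-,Z_2^-\rangle\ge0-3\nu-3\nu-4\nu.$$

Hence $-\langle\Delta_1,\Delta_2\rangle\lesssim\nu^{r_1+r_2-1}=\nu^{L+1}$. By (7) and the bound on $\|b_i\|$, the same estimate holds for $-b_1^\top\Delta_2b_1$ and $-b_2^\top\Delta_1b_2$.

Expanding (6) now gives $\mathbb E\langle b_1,b_2\rangle^2\lesssim\mathbb E\nu^{L+1}$, and (3) completes the proof. ∎

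### E. Proof of Lemma 4

Fix $\eta\in(0,1/3)$ and suppose the error is at most $1-3\eta$ on every chain.

*Symmetrization.* Using public Haar orthogonal matrices $O_0,\dots,O_L$, replace $v$, $U_j$ and $w$ by $O_0v$, $O_jU_jO_{j-1}^\top$ and $O_Lw$. This action is transitive on chains of a given value. So the expected output is now a function $\varphi(c)$ of the value alone. It satisfies $\varphi\ge\eta$ on $[1-2\eta,1]$ and $\varphi\le-\eta$ on $[-1,-1+2\eta]$.

*Embedding a random chain.* Take a chain $(v',U'_j,w')$ in dimension $n'=n-2$ with independent uniform entries. Its value $c'$ has mean zero and variance $1/n'$. For a public $t\in[-1,1]$, put $U_j=U_j'\oplus I_2$ and

$$v=\big(\sqrt\eta\,v',\ \sqrt{1-\eta}\,(1,0)\big),\qquad w=\big(\sqrt\eta\,w',\ \sqrt{1-\eta}\,(t,\sqrt{1-t^2})\big).$$

This chain has value $\eta c'+(1-\eta)t$. Up to a constant independent of $c'$, the integral $\int_{-1}^1\varphi(\eta c'+(1-\eta)t)\,dt$ equals

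$$\frac1{1-\eta}\int_0^{\eta c'}\big[\varphi(1-\eta+u)-\varphi(-1+\eta+u)\big]\,du.$$

The bracket is at least $2\eta$. Multiplying by $c'$ and taking expectations gives at least $2\eta^2/n'$. So for some $t$,

$$\mathbb E[c'\hat c]\ge\eta^2/n'.\tag{9}$$

*Gaussian inputs.* Generate the small chain by normalizing Gaussian vectors $x,y$ and taking the polar factors of Gaussian matrices $W_j$. The radial factors are independent of the chain.

The mean of each radial factor is a scalar, or a scalar times the identity, and this scalar is at least $\sqrt{n'/3}$. Indeed, the norm $s$ of a Gaussian vector satisfies $\mathbb Es^2=n'$ and $\mathbb Es^4\le3n'^2$, and so does a uniformly chosen singular value of $W_j$. Hölder's inequality then gives $\mathbb Es\ge\sqrt{n'/3}$.

The transcript depends on the Gaussians only through the chain. Hence

$$|\mathbb E[c'\mid\Pi]|\le(3/n')^{(L+2)/2}\,\big|\mathbb E[y^\top W_L\cdots W_1x\mid\Pi]\big|.$$

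Since $|\hat c|\le1$, (9) and Lemma 3 imply $(1+B)^{L+1}\ge\eta^4n'^L/C'_L$. This contradicts $B=o(n^{L/(L+1)})$ for large $n$. As $\eta$ was arbitrary, the lemma follows. ∎

### F. Proof of Lemma 5

*An entropy inequality.* Carlen, Lieb and Loss [22] prove that

$$\mathbb E\prod_a\phi_a(\pi(a))\le\prod_a\|\phi_a\|_{L^2}$$

for a uniform permutation $\pi$ of $[n]$ and nonnegative functions $\phi_a$, with norms taken under the uniform probability measure. Applying this twice gives the same inequality for a pair of independent permutations. Now take $\phi_a$ to be square roots of marginal densities in the variational formula for KL. For any random pair of permutations, this gives

$$\sum_a\mathrm{KL}\big((\pi(a),\pi'(a))\,\|\,\text{uniform}\big)\le2\,\mathrm{KL}\big((\pi,\pi')\,\|\,\text{uniform}\big).\tag{10}$$

*The hard chain.* Draw the following blocks independently and uniformly:

- a pair $X_0=z_0\in[n]^2$;
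- pairs of permutations $X_j=(\pi_j,\pi'_j)$ for $1\le j<T$;
- a sign vector $X_T=x\in\{\pm1\}^n$.

Define $z_j=X_j(z_{j-1})$ coordinatewise for $1\le j<T$. Condition on the event that $z_{T-1}$ has the form $(a,a)$. Then $a,X_1,\dots,X_T$ are independent and uniform.

Let $v,w$ be the coordinate vectors indexed by $z_0$. For $1\le j<T$, let $U_j$ and $U_{2T-j}^\top$ be the permutation matrices of $\pi_j$ and $\pi_j'$. Let $U_T=\mathrm{diag}(x)$. The value of this chain is $x_a$, and the blocks $X_j$ alternate between the parties.

*Independence of replies.* For $0\le t<T$, let $V_t$ consist of the transcript of the first $t$ queries together with $z_0,\dots,z_{t-1}$. Let $\Pi^+$ be the next reply of the owner of $X_{t+1}$, and $\Pi^-$ that of the other party.

Without the conditioning event, the parties' inputs and private randomness are independent given $V_t$, because each $z_j$ could be announced by the owner of $X_j$. Moreover, $z_t$ is determined by $V_t$ and the other party's block $X_t$. So, given $(V_t,z_t,X_{>t})$, the two replies are independent, and:

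- (i) the law of $\Pi^+$ does not depend on $z_t$;
- (ii) the law of $\Pi^-$ does not depend on $X_{t+1}$.

The conditioning event and $a$ are determined by $(z_t,X_{>t})$. These conclusions therefore hold after conditioning too.

*Induction.* Let $\delta_t$ be the total variation distance between the joint law of $a$ and $(V_t,X_{>t})$ and the product of these two marginals. Then $\delta_0=0$. Put
$$\vartheta=\sqrt{(B+2T\log n)/n},\qquad W=(V_t,\Pi^+,X_{>t+1}).$$

By (i), the law of $(a,W,X_{t+1})$ is within $\delta_t$ of $P_a\otimes P_{W,X_{t+1}}$. Lemma 1 and the entropy of the announced pointers give $I(X_{t+1};W)\le B+2T\log n$.

Suppose $t<T-1$. Given $W$, the map $a\mapsto z_t$ is a pair of permutations in bijection with $X_{t+1}$. Under the product law above, (10) and Pinsker's inequality show that $(a,W,z_t)$ is within $\vartheta$ of $P_a\otimes P_W\otimes\text{uniform}$.

By (ii), $\Pi^-$ can be generated from $(W,z_t)$ alone. Hence $(a,V_{t+1},X_{>t+1})$ is within $\delta_t+\vartheta$ of a law under which $a$ is uniform and independent of the rest. Passing to the true marginal of the rest gives $\delta_{t+1}\le2(\delta_t+\vartheta)$.

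*The last query.* Let $t=T-1$. Under the product law, subadditivity of entropy for the signs and Pinsker's inequality show that $(a,W,x_a)$ is within $\vartheta$ of $P_a\otimes P_W\otimes\text{uniform}$. By (ii), $\Pi^-$ can be generated from $(W,a)$. Thus $(\Pi,x_a)$ is within $\delta_{T-1}+\vartheta\le2^T\vartheta$ of a law under which $x_a$ is an independent uniform sign. Therefore

$$\mathbb E|\hat c-c|=1-\mathbb E[\hat c\,x_a]\ge1-2^{T+1}\vartheta=1-o(1).\qquad∎$$
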